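# The Minimal READ-ONE-WRITE-ALL Cost for Hop Distances Has Θ(n^{4/3} log n) Linear Segments in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Summary.** Under the READ-ONE-WRITE-ALL policy with uniform clients, the cost of an optimal replica placement is a piecewise linear function of the update ratio. Cook, Pachl and Pressman asked how many linear segments it can have. For the hop distance in a connected graph with $n$ nodes they proved the bound $1+n^2/4$. We show that the maximum over such graphs is $\Theta(n^{4/3}\log n)$. The upper bound is a lattice polygon estimate. The main result is the matching lower bound, which is attained by graphs with $n+o(n)$ edges.

**Key words:** Data replication – Parametric optimization – Lower bounds – Lattice polygons

## 1 Introduction

As writes to a replicated object become more frequent, the best placement of its replicas changes. Each linear segment of the minimal cost function is a range of update ratios in which one placement stays optimal. The number of segments is therefore the length of the shortest table that lists an optimal placement for every update ratio.

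Cook, Pachl and Pressman [7, Section 5.1, question 2] asked for the maximum of this number. We determine its order of magnitude when clients are uniform and costs are hop distances. The result is asymptotic, and we make no attempt to obtain good constants.

Hop distances leave no numerical weights to choose. Every unit of distance or traffic must be built from nodes, and every node is both a client and a possible replica location. Our construction has two parts. First, some of the replicas simulate a Boolean circuit that selects the lattice points above a short parabolic arc. This produces many segments in a short window of update ratios. Second, long caterpillars of varying density let the circuit detect which window contains the update ratio, so that it can start a new arc in each window. The same caterpillars work at $\Omega(\log n)$ scales of the update ratio, which accounts for the logarithm.

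Section 2 discusses earlier work and Section 3 states the results. The upper bound is proved in Section 4. Section 5 defines a family of graphs, which is analyzed in Sections 6 and 7. Section 8 describes the circuit, and Section 9 completes the lower bound.

## 2 Related work

The bound $1+n^2/4$ is Corollary 1 of [7], where it is shown to be attained for $n=2$. We know of no later improvement, and of no superlinear lower bound for hop distances.

Lower bounds for other parametric problems include those of Carstensen [6] for network and 0–1 programming, and of Gajjar and Radhakrishnan [8] for planar shortest paths. These constructions choose numerical weights freely.

Andrews [2] proved that a convex lattice polygon of area $S>0$ has $O(S^{1/3})$ vertices. Alcántara, Blanco, Criado and Santos [1] applied this on dyadic pieces to show that the integer hull of $\{x,y>0:xy\ge N\}$ has $O(N^{1/3}\log N)$ vertices. Section 4 uses the same method. Balog and Bárány [3] proved that the bound of [1] is tight. Their theorem concerns all lattice points above the hyperbola, and does not say which points a graph can realize.

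We borrow four further ideas:

- Binary encodings of points on a parabola give 0–1 polytopes with large planar projections [10].
- Triangles encode not-all-equal conditions in the usual reduction to MAX CUT [11].
- The change of variable in Section 7 is the companding transformation of quantization theory [5, 9].
- Shifting a convex region to obtain many integer hull vertices is in the spirit of [4].

## 3 Notation

### 3.1 The cost model

Let $G$ be a connected graph with node set $V$, $|V|=n$, and hop distance $d$. For $\emptyset\ne R\subseteq V$ put

$$w(j)=\sum_{i\in V}d(i,j),\qquad A(R)=\sum_{j\in R}w(j),\qquad B(R)=\sum_{i\in V}d(i,R).$$

For the update ratio $u\in[0,1]$,

$$mincost(u)=\min_R\,\bigl(uA(R)+(1-u)B(R)\bigr).$$

We use the parameter $\lambda=u/(1-u)$, call $\lambda A(R)+B(R)$ the *cost* of $R$, and write $\Phi(\lambda)$ for the least cost. Since $mincost(u)=(1-u)\Phi(\lambda)$, the breakpoints of these two concave functions correspond.

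The distance from a real number $s$ to the nearest integer is $\|s\|$. We write $f\asymp g$ for $f=\Theta(g)$.

### 3.2 The number of linear segments

**Theorem 1.** *For the hop distance in any connected graph with $n\ge2$ nodes, mincost has $O(n^{4/3}\log n)$ linear segments.*

**Theorem 2.** *For every sufficiently large $n$ there is a connected graph with $n$ nodes and $n+o(n)$ edges for whose hop distance mincost has $\Omega(n^{4/3}\log n)$ linear segments.*

## 4 The upper bound

*Proof of Theorem 1.* If $\lambda<n^{-2}$ then $\lambda w(j)<1$ for all $j$, so $V$ is optimal. An optimal set has at most $1/u$ elements [7, Theorem 3], so for $\lambda>1$ a single node minimizing $w$ is optimal.

Let $n^{-2}\le\lambda\le1$ and $t=\lceil n\sqrt\lambda\rceil$. Take a maximal set $R$ with pairwise distances greater than $2t$. The balls of radius $t$ around its elements are disjoint and have at least $t$ nodes each. Thus $A(R)\le n^3/t$ and $B(R)\le2tn$, so $\Phi(\lambda)\le5n^2\sqrt\lambda$.

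Consequently, a set that is optimal for such a $\lambda$ in $[\lambda_0,4\lambda_0]$ satisfies

$$A\le5n^2/\sqrt{\lambda_0},\qquad B\le10n^2\sqrt{\lambda_0}.$$

The pairs $(A,B)$ of distinct segments are lattice points in strictly convex position. By the theorem of Andrews, this rectangle of area $50n^4$ contains $O(n^{4/3})$ of them. Finally, $O(\log n)$ such intervals cover $[n^{-2},1]$. □

## 5 A family of graphs

### 5.1 Parameters

From now on $n$ is large. Let $P$ be the largest power of two with $P^{5000}\le n$, and set

$$r=P^{800},\qquad Q=P^{880},\qquad U=P^{3320},$$

$$\Lambda=U/P,\qquad \delta=U/P^{10},\qquad M=UP^9.$$

Thus $n\asymp rQU$. We consider only

$$\lambda=(r\tau)^{-2},\qquad Q/(2P)\le\tau\le2Q. \tag{5.1}$$

Put $L=n\sqrt\lambda$. Then

$$L=\Omega(U),\qquad L=O(UP),\qquad \lambda n=o(\Lambda). \tag{5.2}$$

### 5.2 Variables and constraints

The graph contains a path $v_0,v_1,\dots$ with at least $4n/5$ nodes, called the *trunk*.

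Each *variable* $x$ has an integer *position* $t\in[0,QU]$. Its *core* consists of two *sites* $x^0,x^1$, joined by three paths of length $2\delta$ and one of length $2\delta+1$. Each of the three midpoints of the even paths carries $M$ leaves, called *heavy* leaves. One midpoint is joined to $v_t$ by a *spoke*, a path of length $\Lambda/4$.

A *constraint* between two variables consists of two *links*, which are paths of length $\Lambda$. There are two types:

- The constraint $x\ne y$ joins $x^0$ to $y^0$ and $x^1$ to $y^1$.
- The constraint $x=y$ joins $x^0$ to $y^1$ and $x^1$ to $y^0$.

The positions of $x$ and $y$ must differ by at most $\Lambda/4$. Each variable occurs in $O(1)$ constraints.

### 5.3 Devices

A variable $x$ may carry one *device*, of one of four kinds. Certain device nodes are called *anchors*.

The first two kinds have a *value* $\nu$, a power of two. If $\nu<2\delta$, let $\pi^0,\pi^1$ be the two middle nodes of the odd path, with $\pi^0$ nearer to $x^0$, and let $g=1$. Otherwise let $\pi^0=x^0$, $\pi^1=x^1$ and $g=2\delta$.

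**Read bit.** Attach $\nu/g$ leaves to $\pi^0$.

**Write bit.** Join $\pi^0$ and $\pi^1$ by paths of length $\Lambda$ to two anchors, which carry $M+\nu/g$ and $M$ leaves respectively.

**Switch** of size $\mu$, where $U\le\mu\le UP^4$. Join $x^0$ by a path of length $\Lambda$ to a node $o$ carrying $2\mu$ leaves. Attach $\mu$ leaves to $x^1$.

**Gauge** of length $\ell$, where $QU/P^{13}\le\ell\le QU$. Put

$$\xi=P^{-1000},\qquad X(t)=\sqrt{t^2+\xi^2\ell^2},\qquad \rho(t)=2\bigl(\ell/X(t)\bigr)^{9/10}.$$

Take a path with nodes $-\ell,\dots,\ell$, the *spine*. Attach leaves so that, for each spine node $t$, the spine nodes up to $t$ and their leaves number $1+\lfloor\int_{-\ell}^t\rho\rfloor$. This is possible because $\rho\ge1$ on the spine. Then:

1. Remove the $\Lambda/2$ leaves nearest to the spine node $0$.
2. Make $\pm\ell$ anchors, and give each $M$ further leaves.
3. Join the spine node $0$ to $x^0$ by a path of length $\Lambda$, the *cable*.
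4. Attach $(\Lambda-\delta)/2$ leaves to $x^1$.

A gauge has $O(\ell)$ nodes.

### 5.4 Write costs

**Lemma 1.**

(a) *$n^2/8\le w\le n^2$, and $w$ changes by at most $n$ along an edge. In particular $\lambda w\asymp L^2$.*

(b) *If $v$ is not interior to a link, then $w(v)$ does not depend on the types of the constraints.*

(c) *$w(x^1)-w(x^0)$ is the sum of $d(i,x^1)-d(i,x^0)$ over the nodes $i$ of the device of $x$. It is zero if there is no device.*

(d) *$nt/2\le w(v_0)-w(v_t)\le nt$ for $0\le t\le QU$.*

*Proof.* Delete the interiors of the links to obtain $G_0$. The ends of each link are at distance at most $2\delta+3\Lambda/4<\Lambda$ in $G_0$. Hence distances in $G_0$ agree with those in $G$, and the trunk is a shortest path.

For the lower bound in (a), pair the trunk nodes from the two ends and use the triangle inequality. The rest of (a) is immediate. For (d), each step away from $v_0$ in the stated range brings at least $3n/4$ nodes closer.

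Call the core of $x$, with its heavy leaves and device, the *branch* of $x$. A node of $G_0$ outside this branch is equidistant from $x^0$ and $x^1$. For a constraint between $x$ and $y$, every node $v$ of $G_0$ is therefore equidistant from the two sites of at least one of $x,y$. So the sum of the distances from $v$ to the nodes of the two links is the same for both types. This proves (b).

For (c), the nodes outside the branch and links of $x$ are equidistant from its sites. The core and its heavy leaves are symmetric. So is each pair of links at $x$, because the four distances between the sites of two different variables are equal. □

## 6 Optimal replica sets

Call $R$ *normal* if it contains no leaf, every anchor, exactly one site of each variable, and no other node within distance $U/P^6$ of a core. A normal set defines an *assignment*: $x=0$ if $x^0\in R$, and $x=1$ if $x^1\in R$. In the latter case the device of $x$ is *on*.

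**Lemma 2.** *In the range (5.1), every optimal set is normal.*

*Proof.* A replica at a leaf can profitably be moved to its neighbor, or deleted if the neighbor has a replica. So there is none at a leaf. Assign each client to a nearest replica.

Fix a core, and call a replica *close* if it is within $U/P^6$ of the core. Some replica is within $O(L^2/M)=O(U/P^7)$ of the core, since otherwise adding a midpoint would lower the cost.

We claim that a close replica serves $O(UP^4)$ clients besides the heavy leaves of this core. There are only that many such clients within $\Lambda/8$ of the core. Any other client reaches the replica through one of $O(1)$ nodes at distance $\Lambda/8$ from the core. If $k$ clients use one of these nodes, adding a replica there saves at least $k\Lambda/9$ in read cost. Thus $k=O(L^2/\Lambda)=O(UP^3)$, and the claim follows.

Let $v$ be a replica nearest to the core. Suppose there is a second close replica. Delete it and send its clients to $v$. Each heavy leaf loses at most $3\delta$, and each other client loses $O(U/P^6)$. The total loss is $O(U^2/P)=o(L^2)$, less than the write cost saved. So $v$ is the only close replica, and it serves all $3M$ heavy leaves.

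If $v$ is outside the core, moving it one step towards the core saves $3M$ on the heavy leaves. If it is in the core at distance $s>0$ from the nearest site, moving it to that site saves at least $Ms$ on them. The other costs rise by $O(UP^4)+\lambda n=o(M)$ per step. Hence $v$ is a site.

Finally, consider an anchor. Its nearest replica is within $O(U/P^7)$, and by the same count serves $O(UP^4)$ clients besides the anchor's leaves. Unless this replica is at the anchor, a step towards the anchor lowers the cost. □

For a device at $x$, let $F_0,F_1$ be its least cost among normal sets with $x=0,1$ respectively. This cost counts the reads of its nodes and the writes to its replicas. Put

$$e_x(\lambda)=F_1-F_0+\lambda\bigl(w(x^1)-w(x^0)\bigr).$$

**Lemma 3.** *The least cost of a normal set with a given assignment is*

$$C(\lambda)+2\delta^2\cdot(\text{number of violated constraints})+\sum_{\text{devices}}x\,e_x(\lambda), \tag{6.1}$$

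*where $C$ does not depend on the assignment. A read bit has $e_x=(\lambda+1)\nu$, and a write bit has $e_x=\lambda\nu$.*

*Proof.* In a normal set, every core node is served by the chosen site of its core. Given the assignment, the components of $G$ minus the cores can therefore be optimized separately. The trunk, the spokes and the heavy leaves meet the cores only at midpoints, so their cost is independent of the assignment. So is the read cost of each core. By Lemma 1(c), a variable without a device has the same write cost in both states.

A link contains no replica, since deleting one saves $\Theta(L^2)$ and loses $O(\Lambda^2)$. If its ends are at distances $d_1,d_2\in\{0,2\delta\}$ from $R$, it costs $\sum_{i=1}^{\Lambda-1}\min(d_1+i,d_2+\Lambda-i)$. When zero, one or two of $d_1,d_2$ are nonzero, this is respectively

$$\Lambda^2/4,\qquad \Lambda^2/4+(\Lambda-1)\delta-\delta^2,\qquad \Lambda^2/4+2(\Lambda-1)\delta. \tag{6.2}$$

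A satisfied constraint has two links of the middle kind. A violated one has one of each outer kind, and costs $2\delta^2$ more.

Both kinds of bit have $w(x^1)-w(x^0)=\nu$. A read bit has $F_1-F_0=\nu$. The two paths of a write bit contain no interior replicas, as for links, so $F_1=F_0$ by symmetry. □

For a position $t$ put $\bar\alpha_t=w(v_t)+n(5\Lambda/4+\delta)$.

**Lemma 4.** *For a switch of size $\mu$ at position $t$ there are integers*

$$\alpha=\bar\alpha_t+O(M\Lambda),\qquad \beta=2\mu(\Lambda+\delta)+\beta_0,$$

*where $\beta_0=O(\Lambda^2)$ is the same for all switches, such that $e_x(\lambda)$ has the sign of $\alpha\lambda-\beta$. If $|\alpha\lambda/\beta-1|\le P^{-10}$, then $e_x(\lambda)=\alpha\lambda-\beta$.*

We call $\beta/\alpha$ the *threshold* of the switch.

*Proof.* If the switch contains replicas, move the one nearest to $o$ onto $o$. Each step saves $2\mu$ and loses at most $\Lambda+\lambda n$. The others can then be deleted, as on a link. So the only candidates are $\emptyset$ and $\{o\}$.

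Put $T=\lambda w(o)+\Lambda^2/4-2\mu\Lambda-\Lambda(\Lambda+1)/2$. Comparing the two candidates in each state, and using (6.2) and Lemma 1(c), gives

$$e_x=\min\bigl(T+(\Lambda-1)\delta-\delta^2,\ 4\mu\delta+2\delta\Lambda\bigr)-\min(T,0)-2\mu\delta+2\delta(\mu+\Lambda)\lambda .$$

The right side is nondecreasing for all $\lambda>0$. For $0\le T\le3\mu\delta$ it equals $\alpha\lambda-\beta$, with $\alpha=w(o)+2\delta(\mu+\Lambda)$ and $\beta$ as stated. If $|\alpha\lambda/\beta-1|\le P^{-10}$, then $\alpha\lambda-\beta=o(\mu\delta)$, and so $T=(2+o(1))\mu\delta$. This proves both assertions about $e_x$.

Finally, $d(o,i)=5\Lambda/4+\delta+d(v_t,i)$ except for the $O(M)$ nodes in the branch, spoke and links of $x$. For these the error is $O(\Lambda)$. This gives the estimate for $\alpha$. □

## 7 The cost of a gauge

Turning a gauge on attracts a replica to the center of its spine. We show that this is almost free when the spine prefers an even number of gaps between replicas, and has a definite price otherwise.

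Let $\omega$ be the value of $w$ at the spine node $0$, and let $n'=n-2M-\int_{-\ell}^{\ell}\rho$. Define

$$W(t)=\omega+n'X(t)+\int_{-\ell}^{\ell}\bigl(|t-s|-|s|\bigr)\rho(s)\,ds,\qquad f(\ell,\omega)=\frac r2\int_0^\ell\sqrt{\rho/W}. \tag{7.1}$$

We call $f$ the *frequency* of the gauge. On the spine $W=\omega(1+O(1/r))$, so $f\asymp\ell/(QU)$. Put $E=U^2/(QP)=U^2P^{-881}$.

**Lemma 5.** *In the range (5.1), with $q=f\tau$, a gauge has*

$$e_x(\lambda)=\frac{2\lambda\omega}{q}\max\Bigl(\|q\|-\frac14,\,0\Bigr)+O(E).$$

*Proof.* Define

$$y(t)=\frac12\int_0^t\sqrt{\frac{\rho}{\lambda W}},\qquad h(t)=X(t)y'(t),\qquad \varepsilon=P^{-20}.$$

Then $y(\pm\ell)=\pm q$, $y'\asymp\sqrt\rho/L$, $q\asymp\ell/L$ and $h\asymp q(X/\ell)^{11/20}$. Hence

$$q=O(Q),\qquad q=\Omega(Q/P^{14}),\qquad \rho(0)=2P^{900},\qquad h(0)=\Omega(P^{316}).$$

Substitution shows that each of the following is $O(E)$:

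$$n,\qquad \frac{L^2}{\rho(0)},\qquad \lambda qn\xi\ell,\qquad \frac{L^2}{\varepsilon h(0)^3},\qquad \frac{\varepsilon L^2}{q},\qquad \lambda\delta\ell. \tag{7.2}$$

The last of these bounds $\lambda(w(x^1)-w(x^0))$, so it remains to estimate $F_1-F_0$.

*Step 1: the form of a cheapest placement.* Fix the state of $x$. Every spine node $t$ is within $O(1/y'(t))$ of a replica. Indeed, suppose its distance exceeds $3C/y'(t)$. Adding $t$ then saves at least $C/y'(t)$ for each of $\Omega(C\rho(t)/y'(t))$ nearby clients. Here we use that $h$ is large and that only $\Lambda/2=o(L)$ leaves were removed. The saving $\Omega(C^2L^2)$ exceeds the write cost if $C$ is a large constant.

In particular, the distance $d_0$ from the spine node $0$ to $R$ is $O(L/\sqrt{\rho(0)})=o(\delta)$. So the spine and its leaves are served from inside the device.

There is no replica in the interior of the cable. Otherwise take the one nearest the spine. If it serves at least $2\Lambda$ clients among the spine nodes and their leaves, moving it one step towards the spine lowers the cost. If not, deleting it loses only $O(\Lambda^2)=o(L^2)$.

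Thus the replicas are spine nodes $-\ell=s_0<\dots<s_k=\ell$, and each gap has length $O(1/y')$, with $y'$ evaluated at its midpoint. Also $k=O(q)$, because about $2q$ gaps of equal length in the coordinate $y$ give total cost $O(qL^2)$.

*Step 2: passing to integrals.* Consider any placement of the form just described. The interior of the cable costs

$$\sum_{i=1}^{\Lambda-1}\min(2\delta x+i,\ d_0+\Lambda-i)=\frac{\Lambda^2}4+x(\Lambda\delta-\delta^2)+\frac{\Lambda d_0}2+x\delta d_0-\frac{d_0^2}4+O(\Lambda).$$

The leaves at $x^1$ cost a constant plus $(1-x)(\Lambda\delta-\delta^2)$. The removed leaves lay within $O(\Lambda/\rho(0))$ of the center, so they would have cost $\Lambda d_0/2+O(\Lambda^2/\rho(0))$. If we count the removed leaves as present, the net effect of these three items is therefore a constant plus $x\delta d_0+O(E)$.

Replacing the sum over the spine clients by an integral against $\rho$ introduces an error $O(n)$.

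Give each spine leaf the coordinate of its parent, and give the coordinate $0$ to all nodes other than spine nodes and their leaves. Then $w(t)-\omega$ is the sum of $|t-s|-|s|$ over the coordinates $s$ of all nodes. The contributions of the two sets of $M$ anchor leaves cancel. Since $0\le X(t)-|t|\le\xi\ell$, it follows that $w(t)=W(t)+O(n\xi\ell)$.

By (7.2), up to a term independent of the placement and of $x$, the device costs

$$\sum_{i=1}^kJ(s_{i-1},s_i)+x\delta d_0+O(E), \tag{7.3}$$

where

$$J(s,s')=\int_s^{s'}\rho(t)\min(t-s,s'-t)\,dt+\lambda\,\frac{W(s)+W(s')}2 .$$

*Step 3: one gap.* Each of the functions $\psi=\rho,W,y'$ satisfies $\psi^{(j)}=O(\psi/X^j)$ for $j\le4$. Put

$$\gamma_1=\frac{\rho''}{48\rho y'^2},\qquad \gamma_2=\frac{W''}{8Wy'^2},\qquad \gamma_3=\frac{(Wy')''}{12Wy'^3},\qquad \gamma=\gamma_1+\gamma_2-\gamma_3 .$$

These are all $O(h^{-2})$. For a gap $[s,s']$, evaluate functions outside integrals at its midpoint, and let $\zeta=(s'-s)y'=O(1)$. Note that $\rho\,(s'-s)^2/4=\lambda W\zeta^2$. In Taylor's formula about the midpoint the odd terms cancel, and we obtain

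$$J(s,s')=\lambda W\bigl(1+\zeta^2+\gamma_1\zeta^4+\gamma_2\zeta^2+O(\zeta h^{-4})\bigr),$$

$$\int_s^{s'}\lambda W(2+\gamma)y'=\lambda W\bigl(2\zeta+\gamma_3\zeta^3+\gamma\zeta+O(\zeta h^{-4})\bigr).$$

In the difference, the terms containing $\gamma_1,\gamma_2,\gamma_3$ vanish at $\zeta=0$ and at $\zeta=1$. Moreover, $\eta=y(s')-y(s)$ equals $\zeta+O(\zeta h^{-2})$. The difference is therefore

$$\lambda W\bigl((\eta-1)^2+O(\eta|\eta-1|h^{-2}+\eta h^{-4})\bigr)=\lambda\omega\bigl((1+O(\varepsilon))(\eta-1)^2+O(\eta h^{-4}/\varepsilon)\bigr).$$

The last step uses the inequality of arithmetic and geometric means.

Now sum over the gaps. The subtracted integrals add up to a constant. Also

$$\sum\eta h^{-4}=O\Bigl(\int_{-\ell}^{\ell}\frac{dt}{Xh^3}\Bigr)=O\bigl(h(0)^{-3}\bigr).$$

With $\eta_i=y(s_i)-y(s_{i-1})$, the expression (7.3) becomes, up to a constant,

$$\lambda\omega(1+O(\varepsilon))\sum_i(\eta_i-1)^2+x\delta d_0+O(E). \tag{7.4}$$

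*Step 4: minimization.* Over all divisions of a large number $Y$ into parts $\eta_i$, the least value of $\sum(\eta_i-1)^2$ is

$$\min_k\frac{(Y-k)^2}{k}=\frac{\|Y\|^2}{Y}+O(Y^{-2}).$$

It is attained by equal parts. Rounding the corresponding points to spine nodes changes (7.3) by $O(n)$. Therefore, omitting the common constant,

$$F_0=\lambda\omega\,\frac{\|2q\|^2}{2q}+O(E).$$

For $x=1$, put a replica at $0$ and divide each half equally. This gives $F_1\le2\lambda\omega\|q\|^2/q+O(E)$.

By (7.4), a cheapest placement for $x=1$ then has $\delta d_0=O(L^2/q)$. So one of its replicas has $|y|=O(L\sqrt{\rho(0)}/(q\delta))=O(\varepsilon)$. Applying the minimum above on both sides of this replica, with $Y=q+O(\varepsilon)$, gives the matching lower bound for $F_1$.

The lemma now follows from the identity $2\|q\|^2-\frac12\|2q\|^2=2\max(\|q\|-\frac14,0)$. □

## 8 The circuit

### 8.1 Choice of devices

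Put

$$m=rQ/P^{10},\qquad A_0=rU^2P^9,\qquad B_0=rU^2P^{13}/Q=U^2P^{-67}.$$

Then $\lambda A_0=o(B_0)$, $B_0=o(A_0)$ and $B_0=o(\delta^2)$.

*Bits.* At position $0$ place read bits of values $1,2,4,\dots,B_0$ and write bits of values $1,2,4,\dots,A_0$.

*Switches.* Call the positions $0,1,2,4,\dots,QU$ *stations*. At each station place switches of all the sizes $\lfloor U(1+1/m)^i\rfloor\le UP^4$, $i\ge0$. By Lemma 4, consecutive thresholds at a station have ratio $1+\Theta(1/m)$. They extend by a factor $\Omega(P)$ beyond both ends of the range (5.1).

*Gauges.* Let the constant $c_0$ be a small power of two. For each power of two $\ell_0$ with $QU/P^{13}\le\ell_0<c_0QU$, place at position $0$ a group of $r$ gauges with lengths in $[\ell_0,2\ell_0)$. Choose $c_0$ so that the gauges have at most $n/10$ nodes in total, and so that $f(\ell,\omega)\le1/20$ for all these lengths and all $\omega\in[n^2/8,n^2]$.

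Next choose an integer constant $K\ge3$ with $f(c_0QU,\omega)\ge1/K$ for all such $\omega$. A *mode* is a multiple $\sigma$ of $K$ in $[Q/P,Q]$.

**Lemma 6.** *The lengths can be chosen so that the following holds. For every integer $\omega\in[n^2/8,n^2]$, every mode $\sigma$ and every integer $j\in[K,P^{12}]$, there are $\Omega(r)$ gauges whose lengths satisfy*

$$\|f(\ell,\omega)\,\sigma\|\le0.05,\qquad 0.45\le f(\ell,\omega)\,j\le0.55 .$$

*Proof.* Choose the lengths independently and uniformly among the integers in their ranges. Rescaling the integrals in (7.1) to fixed intervals shows that

$$\frac{\partial\log f}{\partial\log\ell}=1+O(1/r),\qquad \frac{\partial\log f}{\partial\log\omega}=O(1). \tag{8.1}$$

The second condition of the lemma thus defines an interval of lengths whose endpoints have ratio at least $1.2$. It lies in $[QU/P^{13},c_0QU]$, so it covers a constant fraction of some range $[\ell_0,2\ell_0)$.

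On that part, $f\sigma$ increases by $\Omega(\sigma/j)$, which tends to infinity. Its derivative in $\ell$ is $o(1)$, and is constant up to a factor $1+o(1)$. Each gauge of this group therefore satisfies both conditions with probability $\Omega(1)$.

By the Chernoff bound, the assertion fails for a given $(\omega,\sigma,j)$ with probability $e^{-\Omega(r)}$. There are only $n^{O(1)}$ such triples. □

### 8.2 The conditions checked

For a mode $\sigma$ put $\lambda_\sigma=(r\sigma)^{-2}$. The *nominal state* $x^\sigma$ of a switch is $1$ if its threshold exceeds $\lambda_\sigma$, and $0$ otherwise.

A small constant $c\in(0,1)$ and a number $\theta\in\{0,\frac12\}$ will be chosen in Section 9. Put $a_0=\lfloor crn^2\rfloor$, $\kappa_\sigma=a_0\sigma/\lambda_\sigma$, and

$$Z_\sigma=\bigl\{(a,b)\in\mathbb Z^2:\ |a|\le a_0,\ \ \theta+a^2/\kappa_\sigma\le a\lambda_\sigma+b\le B_0/2\bigr\}. \tag{8.2}$$

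Note that $(0,1)\in Z_\sigma$. We impose four conditions on integers $\sigma,a,b$ and on the states of the devices listed above.

1. $\sigma$ is a mode and $(a,b)\in Z_\sigma$.
2. A gauge is on exactly when $\|\hat f\sigma\|\le0.1$, where $\hat f$ is its frequency rounded to a multiple of $1/n$.
3. At each station, the switches that are on form a final segment in order of size. In all, at most $C_0r$ switches differ from their nominal states.
4. As an identity in $\lambda$,

$$\sum_{\text{switches}}(x-x^\sigma)(\alpha\lambda-\beta)+\sum_{\text{bits}}x\,e_x(\lambda)=(A_0+a)\lambda+B_0+b .$$

**Lemma 7.** *For a suitable absolute constant $C_0$, every triple $(\sigma,a,b)$ satisfying condition 1 has device states satisfying conditions 2–4.*

*Proof.* Condition 2 determines the gauges.

By Lemma 1(d), $\bar\alpha_0-\bar\alpha_t\in[nt/2,nt]$. Divide $a$ by $\bar\alpha_0$, and then divide the successive remainders by $\bar\alpha_0-\bar\alpha_t$ for $t=QU,QU/2,\dots,1$. The first two quotients are $O(r)$ and the others are at most $4$. Thus there are integers $k_t$ with

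$$a=\sum_tk_t\bar\alpha_t+O(n),\qquad \sum_t|k_t|=O(r).$$

At station $t$, lengthen the nominal final segment by $k_t$ switches, shortening it if $k_t<0$. Then condition 3 holds.

Write the first sum in condition 4 as $\alpha^*\lambda-\beta^*$. Lemma 4 gives $a-\alpha^*=O(rM\Lambda)=o(A_0)$. The thresholds of the altered switches are within a factor $1+O(r/m)$ of $\lambda_\sigma$, so

$$\beta^*-\alpha^*\lambda_\sigma=O(U^2P^2r^2/m)=o(B_0).$$

Hence the integer

$$b'=B_0+b+\beta^*=B_0+(a\lambda_\sigma+b)+(\beta^*-\alpha^*\lambda_\sigma)-\lambda_\sigma(a-\alpha^*)$$

lies in $[0,2B_0)$, and $a'=A_0+a-\alpha^*-b'$ lies in $[0,2A_0)$. Set the read bits to represent $b'$ and the write bits to represent $a'$. Then condition 4 holds. □

### 8.3 Realization by constraints

Conditions 1–4 are checked by a circuit of NAND gates at position $0$. Its inputs are $\sigma,a,b$, the states of the bits and gauges, and, for each station, the index at which its final segment starts. It has $O(\log n)$ *stored bits* per device, which hold the numbers $\alpha,\beta,\hat f$, and it also stores $a_0$ and $\theta$. It performs $O(1)$ arithmetic operations per device on numbers of $O(\log n)$ bits.

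The index of each station is also sent to that station, where a decoder computes the states of the switches. There are $m(\log n)^{O(1)}$ gates in all, and only $O(\log^2n)$ wires run between different positions. The wiring does not depend on the stored values.

Introduce a variable for every input, stored bit and gate. Each device is carried by the variable that gives its state. Add a variable $z$ carrying a read bit of value $2\delta^2$; this bit is not counted in condition 4.

Chains of equality constraints provide copies of variables. We use them to keep the number of constraints per variable bounded. We also use them to carry the indices and $z$ to the stations, in steps of at most $\Lambda/4$.

A *triangle* consists of the three inequality constraints among three variables. It has one violated constraint if their values are not all equal, and three otherwise. For a gate with inputs $x_1,x_2$ and output $x_3$, put triangles on copies of

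$$(x_1,x_3,z),\qquad (x_2,x_3,z),\qquad (x_1,x_2,x_3).$$

When $z=0$, all three triples are nonconstant exactly when $x_3=\mathrm{NAND}(x_1,x_2)$. Tie each stored bit to a copy of $z$ by an equality or an inequality, according to its value. Tie the output of the checking circuit to a copy of $z$ by an inequality.

Call an assignment *valid* if $z=0$, each triangle has one violated constraint, and no other constraint is violated. The valid assignments encode exactly the solutions of conditions 1–4.

There are $(m+QU/\Lambda)(\log n)^{O(1)}=m(\log n)^{O(1)}$ variables. Apart from gauges and write bits, each accounts for $O(M)$ nodes, and $mM=O(n/P)$. The write bits add $o(n)$ nodes and the gauges at most $n/10$. Give the remaining nodes to the trunk, which then has at least $4n/5$ nodes. Deleting $O(1)$ edges per variable leaves a tree, so there are $n+o(n)$ edges.

The stored numbers are defined from the graph, but this is not circular. Their values affect only the types of some constraints. By Lemma 1(b), the numbers $\alpha,\beta,\hat f$ do not depend on these types. We may compute them with arbitrary stored bits and then store them.

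## 9 The lower bound

The *window* of a mode $\sigma$ is

$$I_\sigma=\{\lambda:|\lambda/\lambda_\sigma-1|<1/\sigma\}.$$

In this window $|\tau-\sigma|\le1$. So the windows are disjoint and lie in the range (5.1).

**Lemma 8.** *If $c$ is small enough, then for either $\theta$ and every mode $\sigma$ there is a concave function $\Psi_\sigma$ such that*

$$\Phi(\lambda)=\Psi_\sigma(\lambda)+\min_{(a,b)\in Z_\sigma}(a\lambda+b)\qquad(\lambda\in I_\sigma).$$

*Proof.* Fix $\lambda\in I_\sigma$ and put $\Gamma=rL^2/\sigma$. Then $\Gamma=o(B_0)$ and $rE\log P=o(\Gamma)$. Define the *excess* of an assignment as

$$2\delta^2(\text{number of violated constraints}-\text{number of triangles})+\sum_{\text{devices}}\bigl(xe_x-\min(0,e_x)\bigr).$$

It differs from (6.1) by a quantity independent of the assignment, and all its terms are nonnegative.

For a mode $\sigma'$, let $S(\sigma')$ be the contribution of the switches in their nominal states for $\sigma'$. Let $H(\sigma')$ be that of the gauges in the states given by condition 2.

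Consider a valid assignment with triple $(\sigma',a,b)$, where $|\sigma'-\sigma|\le P^{12}$. Its non-nominal switches have thresholds within a factor $1+O(P^{13}/Q)$ of $\lambda$. By Lemma 4 and condition 4, its excess is exactly

$$S(\sigma')+H(\sigma')+A_0\lambda+B_0+a\lambda+b. \tag{9.1}$$

Only switches with thresholds between $\lambda$ and $\lambda_\sigma$ contribute to $S(\sigma)$. There are $O(m/\sigma)=O(r/P^9)$ of them per station, and each contributes $O(L^2/\sigma)$. So $S(\sigma)=o(\Gamma)$.

A gauge that is on in mode $\sigma$ has $\|f\tau\|\le0.1+0.05+o(1)<1/4$. By Lemma 5, every gauge, whether on or off, contributes $O(E)$ to $H(\sigma)$. So $H(\sigma)=o(\Gamma)$.

By Lemma 7 there is a valid assignment with triple $(\sigma,0,1)$. Its excess is

$$A_0\lambda+B_0+o(\Gamma)<2B_0. \tag{9.2}$$

We show that every assignment other than a valid one of mode $\sigma$ has larger excess. For a valid assignment of mode $\sigma'$, write $j=|\sigma'-\sigma|$.

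CASE I: The assignment is not valid.

Its excess is at least $2\delta^2>2B_0$.

CASE II: $j>P^{12}$.

Put $s=P^{12}/(4Q)$, so that $|\lambda_{\sigma'}/\lambda-1|\ge2s$. At station $0$ there are $\Theta(ms)=\Theta(rP^2)$ thresholds that lie between $\lambda$ and $\lambda_{\sigma'}$, at a distance from $\lambda$ in $(s\lambda,2s\lambda)$. For each of these switches, the nominal state for $\sigma'$ is the more expensive state at $\lambda$, by $\Theta(L^2s)$. All but $O(r)$ of them are in that state. The excess is therefore $\Omega(rP^2U^2s)=\Omega(PB_0)$.

CASE III: $K\le j\le P^{12}$.

Apply Lemma 6 to $w(v_0)$, $\sigma'$ and $j$. Each gauge has $\omega=w(v_0)+O(n\Lambda)$, so by (8.1) its frequency is $f(\ell,w(v_0))+o(1/Q)$. The $\Omega(r)$ gauges supplied by the lemma are thus on in mode $\sigma'$. They satisfy

$$\|f\tau\|\ge0.45-0.05-0.05-o(1)>0.3,\qquad f\tau=O(\sigma/j).$$

By Lemma 5 each contributes $\Omega(L^2j/\sigma)$. Hence $H(\sigma')\ge c_1j\Gamma$, with $c_1>0$ independent of $c$. On the other hand, (8.2) gives

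$$a\lambda+b\ge-a_0|\lambda-\lambda_{\sigma'}|\ge-O(cj\Gamma).$$

For small $c$, the excess (9.1) is at least $A_0\lambda+B_0+c_1\Gamma$, which is larger than the excess in (9.2).

By Lemmas 2 and 3, $\Phi(\lambda)$ is therefore the minimum of (6.1) over the valid assignments of mode $\sigma$. Fix one with triple $(\sigma,0,1)$, and let $\Psi_\sigma(\lambda)+1$ be the least cost of a normal set with that assignment. As a minimum of linear functions, $\Psi_\sigma$ is concave. Formula (9.1) and Lemma 7 give the assertion. □

**Lemma 9.** *Let $p/v\in I_\sigma$ be a fraction in lowest terms, with $v$ odd and positive and $v^3\le\kappa_\sigma/2$. For at least one $\theta\in\{0,\frac12\}$, this fraction is a breakpoint of $\min_{Z_\sigma}(a\lambda+b)$.*

*Proof.* Let $\lambda=p/v$ and $a^*=\kappa_\sigma(\lambda_\sigma-\lambda)/2$, so that $|a^*|\le a_0/2$. Put $s=\theta-(a^*)^2/\kappa_\sigma$. The parabolic inequality in (8.2) is equivalent to

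$$a\lambda+b\ge s+(a-a^*)^2/\kappa_\sigma. \tag{9.3}$$

Let $s'$ be the least multiple of $1/v$ that is at least $s$. Every point of $Z_\sigma$ has $a\lambda+b\ge s'$. Since $v$ is odd, changing $\theta$ changes $vs$ by $\frac12$ modulo $1$. So for one choice of $\theta$ we have $s'-s\ge1/(2v)$.

The integer solutions of $a\lambda+b=s'$ have $a$ running through a residue class modulo $v$. At least two of them have $|a-a^*|\le v$. These satisfy (9.3), because $v^2/\kappa_\sigma\le1/(2v)$. They also satisfy $|a|\le a_0$, because $v=o(a_0)$, and

$$a\lambda_\sigma+b\le2+a_0\lambda_\sigma/\sigma=o(B_0).$$

So both lie in $Z_\sigma$, and two lines of different slopes attain the minimum at $\lambda$. □

*Proof of Theorem 2.* For a mode $\sigma$, put

$$D=(\kappa_\sigma/2)^{1/3}\asymp r\sigma n^{2/3},\qquad\text{and note that}\qquad |I_\sigma|=\frac{2}{r^2\sigma^3}.$$

By inclusion and exclusion, $I_\sigma$ contains $\varphi(v)|I_\sigma|$ reduced fractions with denominator $v$, up to an error bounded by the number of divisors of $v$. Here $\varphi$ is Euler's function. Summing over odd $v\le D$, the number of fractions to which Lemma 9 applies is

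$$\Theta(D^2|I_\sigma|)+O(D\log D)=\Theta(n^{4/3}/\sigma).$$

The error term is negligible because $rQ^2\log n=o(n^{2/3})$.

The sum of $1/\sigma$ over the modes is $\Theta(\log P)=\Theta(\log n)$. So there are $\Theta(n^{4/3}\log n)$ such fractions in all, and one value of $\theta$ works in Lemma 9 for at least half of them. Use that value in the construction.

A breakpoint of one concave summand is a breakpoint of a sum of concave functions. By Lemma 8, all these fractions are breakpoints of $\Phi$. □

## 10 Conclusions

For uniform clients and hop distances, Theorems 1 and 2 answer question 2 of [7] up to a constant factor. The quadratic bound can be lowered to $O(n^{4/3}\log n)$, and no further, even for graphs with $n+o(n)$ edges.

The construction uses cycles to encode constraints and nodes of large degree to concentrate traffic. It does not determine the maximum for hop distances in trees or in graphs of bounded degree.
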